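# A Short Proof of the Generalization Bound for Doubly Robust Covariate Shift Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Reddi, Póczos and Smola correct covariate shift by minimizing a reweighted risk near the unweighted solution. We give a short proof of their main generalization bound, with the same constants. Comparing the estimator directly with its target shows that the error in the weights enters *squared*. A crude bound on that error is then enough, and we derive one from a first-order optimality condition. The proof needs no stability analysis, no chaining and no cited rate for density ratio estimation. We also make explicit two conditions that the original statement inherits from such a rate, and show that neither can be dropped.

## 1. Introduction

Under covariate shift, a learner sees labeled data with covariates from $q$ and is tested on covariates from $p$. Weighting the sample by $\beta=dp/dq$ removes the resulting bias but can inflate the variance. Reddi, Póczos and Smola (2015), henceforth RPS, therefore fit an unweighted predictor first, and then minimize the weighted risk over a small ball around it.

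Their main result (RPS, Theorem 4) bounds the test risk of this estimator when the weights are estimated by penalized risk minimization (PRM). Their proof passes through the estimator one would obtain with the true weights. It needs a stability theorem to reach that estimator, and a Hellinger rate for PRM, due to Nguyen et al. (2008), to control the cost of doing so. That rate rests on localized empirical process theory. We replace this route by three steps.

**Step 1: Feasibility.** With high probability the target lies in the ball.

**Step 2: Completing a square.** If the estimator is at distance $d$ from the target, it beats the target in weighted empirical risk by $\lambda'd^2/2$, where $\lambda'$ is the multiplier of the constraint. An average weight error $\epsilon$ costs $O(\epsilon d)$. The net cost is $O(\epsilon^2/\lambda')$.

**Step 3: A crude bound for the weights.** Where RPS need accuracy $m^{-1/4}$ from $m$ observations, we need only $m^{-1/8}$. Markov's inequality applied to a single supremum gives this.

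Our contributions are the following. (1) We prove a finite-sample inequality that holds for all weights at once. (2) We analyze PRM directly, with no lower bound on $\beta$. (3) We deduce the bound of RPS and show that our two qualifications of it are needed. Proofs are in the appendix, where Sections A and B contain the whole argument.

### Related Work

We know of no proof of this theorem other than that of RPS, which builds on the distributional stability of Cortes et al. (2008). Step 1 follows RPS. Kato et al. (2023) and Lee & Ma (2025) study different doubly robust estimators, which debias the loss with a pilot regression.

Several of our devices are familiar. Curvature is used to reduce the effect of nuisance errors by Foster & Syrgkanis (2023), and van der Laan (2026, Section 5.1) treats estimated weights under a Bernstein condition. Here the curvature comes from the constraint. Sridharan et al. (2008) combine strong convexity with a union bound over radii. Working in a norm that mixes the $L_2$ and kernel norms is standard (Mendelson, 2002; Caponnetto & De Vito, 2007). Zellinger et al. (2023) use the associated effective dimension for density ratio estimation with self-concordant losses.

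## 2. Doubly Robust Covariate Shift Correction

### 2.1. Problem Formulation

We observe $m$ iid pairs $(x_i,y_i)$ from $q$ and, independently, $m$ iid covariates $x_i'$ from $p$. Let $\mathcal F$ be a closed convex subset of a reproducing kernel Hilbert space (RKHS) $\mathcal H$ with $k(x,x)\le\kappa^2$. Let $\mathbf K$ be the kernel matrix of the $x_i$. For a loss $\ell$, write $R_p$ and $R_q$ for the expected risks, and
$$\widehat R_\alpha[f]=\frac1m\sum_i\alpha(x_i)\,\ell(y_i,f(x_i)).$$
Fix $\delta\in(0,1)$ and put
$$\xi=\log(6/\delta),\qquad \zeta=\sqrt{\xi/(2m)},\qquad S=\sqrt{\operatorname{tr}\mathbf K}/m .$$

For fixed $\lambda_p,\lambda_q>0$, let $f_p^*$, $f_q^*$ and $\hat f_q$ be the respective minimizers over $\mathcal F$ of
$$R_p[f]+\tfrac{\lambda_p}2\|f\|^2,\qquad R_q[f]+\tfrac{\lambda_q}2\|f\|^2,\qquad \widehat R_1[f]+\tfrac{\lambda_q}2\|f\|^2 .$$
As in the kernel analysis of RPS, the letter $\nu$ denotes a radius. Let $\nu_{\rm DR}=\|f_p^*-f_q^*\|$, let $\nu_q\ge\|\hat f_q\|$ (it may depend on the data), and set
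$$\nu'=\nu_{\rm DR}+\sqrt{\frac{4L}{\lambda_q}\,(2\nu_qS+3\zeta)},$$
with $L$ as in Assumption 2 below. Given weights $\hat\beta(x_i)\ge0$, the doubly robust estimator is
$$\hat f_{\rm DR}\in\operatorname*{argmin}_{f\in\mathcal F}\ \widehat R_{\hat\beta}[f]\quad\text{s.t.}\quad\|f-\hat f_q\|\le\nu'.$$
Let $\lambda'\ge0$ be a Lagrange multiplier for this problem. Thus $\hat f_{\rm DR}$ minimizes $\widehat R_{\hat\beta}[f]+\frac{\lambda'}2\|f-\hat f_q\|^2$ over $\mathcal F$, and the constraint is tight if $\lambda'>0$. We read $1/0$ as $\infty$. Suprema are assumed measurable, as they are for separable spaces.

### 2.2. Assumptions

**Assumption 1** *We have $p(y|x)=q(y|x)$, and $\beta=dp/dq$ exists and is at most $\eta$.*

**Assumption 2** *On the predictions made by $\mathcal F$, the loss $\ell(y,\cdot)$ is convex, $L$-Lipschitz and takes values in $[0,L]$.*

Both come from RPS, who use convexity in their Lemmas 1 and 7. Note that $\eta\ge1$. Their further assumption that $\nu_{\rm DR}$ is small explains when the bound is useful, but plays no part in proving it.

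### 2.3. Estimating Covariate Shift Weights

Let $\mathcal G$ be an RKHS with bounded kernel, and let $\gamma_m=cm^{-2/(2+\tau)}$ with $c,\tau>0$. Write $Q_m,P_m$ for averages over the training and test covariates, and $Q,P$ for the corresponding expectations. PRM returns
$$\hat\beta=\operatorname*{argmin}_{g\in\mathcal G,\ g\ge0}\ Q_mg-P_m\log g+\frac{\gamma_m}2\|g\|_{\mathcal G}^2. \tag{1}$$
Penalties other than the norm are covered in Appendix C. We measure the error of any weights by
$$\epsilon=Q_m|\hat\beta-\beta| .$$

For $t>0$, the norm $\|g\|_t^2=Qg^2+t\|g\|_{\mathcal G}^2$ makes $\mathcal G$ an RKHS with some kernel $k_t$. The effective dimension is $N(t)=\mathbf E_{x\sim q}\,k_t(x,x)$.

**Assumption 3** *We have $\beta\in\mathcal G$, and $N(t)=O(t^{-\tau/2})$ as $t\to0$.*

### 2.4. Examples

**Any bounded kernel.** We always have $N(t)=O(1/t)$. So for $\tau\ge2$, Assumption 3 says only that $\beta\in\mathcal G$.

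**Kernels with small entropy.** In the theorem of Nguyen et al. that RPS invoke, $\tau<2$ is an entropy exponent: the unit ball has $L_2(q)$ bracketing entropy $O(r^{-\tau})$ at scale $r$. For separable $\mathcal G$ this implies our condition on $N$ (Appendix C). That theorem also requires $\beta$ to be bounded away from zero, which we do not.

## 3. Theoretical Analysis

### 3.1. A Metatheorem

The first result does not depend on how the weights are chosen.

**Theorem 1** *Under Assumptions 1 and 2, for every $m$, the following holds with probability at least $1-2\delta/3$, simultaneously for all nonnegative weights. With $a=\kappa L(\epsilon+3\eta/\sqrt m)$,*
$$R_p[\hat f_{\rm DR}]\le R_p[f_p^*]+6\eta L\zeta+\min\Big\{\frac{a^2}{2\lambda'},\ 2\nu'a\Big\}. \tag{2}$$

### 3.2. Theoretical Analysis for Kernel Methods

**Uniform deviations.** Theorem 1 rests on one lemma, used twice. Let $\bar S$ be a deterministic quantile of $S$, chosen so that
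$$\Pr(S<\bar S)\le e^{-\xi}\le\Pr(S\le\bar S).$$
Then $\bar S\le\kappa/\sqrt m$. Put $D_\alpha[f]=\mathbf E_q[\alpha(x)\ell(y,f(x))]-\widehat R_\alpha[f]$.

**Lemma 1** *Fix $\alpha:\mathcal X\to[0,b]$, $f_0\in\mathcal H$ and $f_1\in\mathcal F$. Under Assumption 2, with probability at least $1-1/(e^\xi-1)$, every $f\in\mathcal F$ satisfies*
$$D_\alpha[f]-D_\alpha[f_1]\le3bL\big(\bar S\,\|f-f_0\|+2\zeta\big).$$

**Generalization bounds for PRM.** The rate that RPS assign to the weights is
$$\omega_m=\sqrt{\eta\gamma_m}+\eta\,(8\xi/m)^{1/4}.$$
They need $\epsilon\le\omega_m$. We need only $\epsilon^2\le\omega_m$.

**Lemma 2** *Under Assumptions 1 and 3, the weights (1) satisfy $\epsilon^2/\omega_m\to0$ in probability.*

The main theorem follows at once. In it, $\|\hat f_q\|_2^2=\sum_i\hat f_q(x_i)^2$.

**Theorem 2 (RPS, Theorem 4)** *Let Assumptions 1–3 hold and let $\hat\beta$ be given by (1). For $m\ge m_0$, with probability at least $1-\delta$,*
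$$R_p[\hat f_{\rm DR}]\le R_p[f_p^*]+\frac{2\kappa^2L^2}{\lambda'}\,\omega_m+2\eta L\Big(2\nu'S+3\zeta+\frac{\|\hat f_q\|_2}m\Big). \tag{3}$$
*This remains true with the terms $2\nu'S$ and $\|\hat f_q\|_2/m$ deleted. The threshold $m_0$ depends only on $\delta,\eta,c,\tau,\mathcal G$ and the two covariate distributions.*

In particular, $\mathcal F$, $\ell$, $\lambda_p$ and $\lambda_q$ may vary with $m$.

### Discussion on the Generalization Bounds

RPS include a threshold $m_0$ in their metatheorem. The statement of their Theorem 4 mentions neither this threshold nor a condition linking $\tau$ to $\mathcal G$. Both are implicit in its proof, which quotes an asymptotic rate under an entropy hypothesis. Neither can be removed.

**Proposition 1** *(i) For any given $c$, $\tau$ and $\delta$, the threshold $m_0$ cannot be chosen independently of $\mathcal G$. (ii) If $\tau<2/7$ and the condition on $N$ is dropped, then (3) can fail with probability tending to one for a fixed $\mathcal G\ni\beta$.*

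Our route also loses nothing at small sample sizes. For every $m$, the event of Theorem 1 implies (3) whenever the PRM weights satisfy $\epsilon\le\omega_m$, which is the input used by RPS (Appendix C).

The comparison of the two proofs is as follows. The true-weight estimator and its stability analysis (their Lemmas 3 and 7) are replaced by $ad-\lambda'd^2/2\le a^2/(2\lambda')$. Their two uniform convergence arguments become Lemma 1, which also accounts for the fact that the center and radius of the ball depend on the sample. Their Lemma 8, together with the theorem of Nguyen et al. behind it, is replaced by Lemma 2.

## 4. Conclusion

Once the target is feasible, the multiplier of the constraint supplies a quadratic margin that absorbs errors in the weights. Keeping this margin shortens the proof and leaves enough room to analyze PRM by elementary means. Theorem 1 applies equally to any other method of estimating the weights.

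## Appendix

We use three textbook facts.

**(R) Rademacher bound** (Shalev-Shwartz & Ben-David, 2014, Chapter 26). Let $z_i=(x_i,y_i)$ be iid and let $h(z,\cdot)$ be $\Lambda(z)$-Lipschitz. Let $B$ lie in a ball of radius $r$, with any center, in an RKHS with kernel $k$. For independent uniform signs $\sigma_i$,
$$\operatorname{Rad}(B):=\mathbf E_\sigma\sup_{f\in B}\frac1m\sum_i\sigma_ih(z_i,f(x_i))\le\frac rm\Big(\sum_i\Lambda(z_i)^2k(x_i,x_i)\Big)^{1/2}.$$
The expected supremum over $B$ of the mean of $h(z,f(x))$ minus its sample mean is at most $2\,\mathbf E\operatorname{Rad}(B)$. The same holds for the opposite difference.

**(M) Bounded differences** (McDiarmid, 1989). Suppose that changing one of $m$ independent observations changes $U$ by at most $b/m$. Then each of the events $\pm(U-\mathbf EU)\ge b\sqrt{y/(2m)}$ has probability at most $e^{-y}$.

**(C) Strong convexity.** If $J$ is convex and $g$ minimizes $J+\frac\lambda2\|\cdot-f_0\|^2$ over $\mathcal F$, then for all $f\in\mathcal F$,
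$$J[g]-J[f]\le\tfrac\lambda2\big(\|f-f_0\|^2-\|g-f_0\|^2-\|f-g\|^2\big).$$

## A. Metatheorem

### Proof of Lemma 1

For integers $j\ge1$, let $B_j=\{f\in\mathcal F:\bar S\|f-f_0\|\le j\zeta\}$, ignoring empty sets. Take $h=\alpha\ell\in[0,bL]$.

On the event $S\le\bar S$, (R) gives $\operatorname{Rad}(B_j)\le bLj\zeta$. (If $\bar S=0$, every $f$ vanishes on the sample on this event.) The event has probability at least $e^{-\xi}$, so the lower tail in (M) forces
$$\mathbf E\operatorname{Rad}(B_j)\le bL(j+1)\zeta .$$

The variable $U_j=\sup_{f\in B_j}(D_\alpha[f]-D_\alpha[f_1])$ has differences at most $2bL/m$, and $\mathbf ED_\alpha[f_1]=0$. By (R) and (M), except with probability $e^{-j\xi}$,
$$U_j\le2bL(j+1)\zeta+2bL\sqrt j\,\zeta\le3bL(j+1)\zeta .$$
These probabilities sum to $1/(e^\xi-1)$, and each $f\in\mathcal F$ lies in some $B_j$ with $j\le1+\bar S\|f-f_0\|/\zeta$. ∎

### Proof of Theorem 1

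Apply Lemma 1 with $(\alpha,f_0,f_1)=(1,0,f_q^*)$ and with $(\beta,f_p^*,f_p^*)$, and require also that $S\ge\bar S$. The total failure probability is at most $2\delta/5+\delta/6<2\delta/3$.

*Feasibility.* Add the inequalities (C) for $\hat f_q$ and $f_q^*$, each tested against the other:
$$\lambda_q\|\hat f_q-f_q^*\|^2\le D_1[\hat f_q]-D_1[f_q^*]\le3L(\nu_qS+2\zeta)\le4L(2\nu_qS+3\zeta).$$
By the triangle inequality, $\|f_p^*-\hat f_q\|\le\nu'$. Hence $d:=\|\hat f_{\rm DR}-f_p^*\|\le2\nu'$.

*Completing the square.* Since $f_p^*$ is feasible, and the constraint is tight when $\lambda'>0$, (C) gives
$$\widehat R_{\hat\beta}[\hat f_{\rm DR}]-\widehat R_{\hat\beta}[f_p^*]\le-\tfrac{\lambda'}2d^2 .$$
The two losses differ by at most $\kappa Ld$ at each point. So replacing $\hat\beta$ by $\beta$ raises the left side by at most $\kappa L\epsilon d$. By Lemma 1, replacing $\widehat R_\beta$ by $R_p$ raises it by at most a further $3\eta L(\kappa d/\sqrt m+2\zeta)$. Therefore
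$$R_p[\hat f_{\rm DR}]-R_p[f_p^*]\le6\eta L\zeta+ad-\tfrac{\lambda'}2d^2 .$$
Finally, $ad-\lambda'd^2/2$ is at most both $a^2/(2\lambda')$ and $2\nu'a$. ∎

## B. Generalization Bounds for PRM

### Proof of Lemma 2

In this proof $\|\cdot\|$ is the norm of $\mathcal G$. After rescaling it and $c$, we may assume $\|g\|_\infty\le\|g\|$. Write $\gamma=\gamma_m$, $t=\sqrt\gamma$ and $u=\hat\beta-\beta$. For $w,s\in(0,1]$ to be chosen, put
$$\varphi(v)=v-w|v|,\qquad\chi=\mathbf 1\{\beta\ge s\},$$
and read $\chi/\beta$ as $0$ where $\chi=0$.

*Optimality.* Almost surely $\beta$ is positive at all test points, so the minimum in (1) is finite and $\hat\beta$ is positive there too. The derivative of the objective at $\hat\beta$ toward $\beta$ is nonnegative:
$$Q_mu+\gamma\langle\hat\beta,u\rangle\le P_m(u/\hat\beta). \tag{4}$$
We bound the three terms using
$$u\ge w|u|+\chi\varphi(u)-2(1-\chi)\beta,\qquad\langle\hat\beta,u\rangle\ge\tfrac12\big(\|u\|^2-\|\beta\|^2\big),$$
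$$u/\hat\beta\le\chi\varphi(u)/\beta+w^2+(1-\chi).$$
The first holds because $u\ge-\beta$, and the second is equivalent to $\|\hat\beta\|^2\ge0$. The third is clear where $\chi=0$. Elsewhere put $v=u/\beta>-1$, so that $u/\hat\beta=v/(1+v)$, and note that
$$v-\frac v{1+v}=\frac{v^2}{1+v}\ge2w|v|-w^2(1+v)\ge w|v|-w^2 .$$

Substitute these bounds in (4) and add $\frac w2(Q-Q_m)|u|$ to both sides. Since $P(\chi g/\beta)=Q(\chi g)$ for bounded $g$, we obtain
$$\tfrac w2\epsilon+\tfrac w2Q|u|+\tfrac\gamma2\|u\|^2\le\tfrac\gamma2\|\beta\|^2+w^2+V+W(u), \tag{5}$$
where $V=P_m(1-\chi)+2Q_m((1-\chi)\beta)$ and
$$W(g)=(P_m-P)\frac{\chi\varphi(g)}\beta+(Q-Q_m)\Big(\chi\varphi(g)+\frac w2|g|\Big).$$

*One supremum.* Let $Z=\sup_{\|g\|_t\le1}W(g)$. As functions of $g(x)$, the two integrands have Lipschitz constants at most $2\chi/\beta$ and $2$. Also $\mathbf E_p[\chi\,k_t(x,x)/\beta^2]\le N(t)/s$. So (R) and Jensen's inequality give
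$$\mathbf EZ\le8\sqrt{N(t)/(sm)} .$$
By Assumption 3, $N(t)/(tm)=O(\gamma^{-(2+\tau)/4}/m)=O(m^{-1/2})$. As $Z\ge0$ and $m^{-1/4}\le\omega_m$, Markov's inequality yields
$$\Pr\big(Z>w\sqrt t\big)\le\frac{C\omega_m}{w\sqrt s}, \tag{6}$$
with $C$ independent of $m$, $w$ and $s$.

Suppose that $Z\le w\sqrt t$. From $Qu^2\le\|u\|\,Q|u|$ we get $\sqrt t\,\|u\|_t\le t\|u\|+\frac12Q|u|$. Since $W$ is positively homogeneous,
$$W(u)\le Z\|u\|_t\le wt\|u\|+\tfrac w2Q|u|\le\tfrac12w^2+\tfrac\gamma2\|u\|^2+\tfrac w2Q|u| .$$
The last two terms cancel in (5), leaving
$$w\epsilon\le3w^2+\gamma\|\beta\|^2+2V. \tag{7}$$

*Choice of parameters.* Fix $\rho>0$ and take $w^2=\rho\omega_m$ and $s=\omega_m/\rho^3$. Both tend to zero, and the bound in (6) equals $C\rho$. Moreover $\gamma=o(\omega_m)$ and
$$\mathbf EV=3\,p(\beta<s)\le3s\,q(0<\beta<s)=o(\omega_m).$$
Thus, with probability at least $1-C\rho-o(1)$, inequality (7) gives $\epsilon\le4w$, that is, $\epsilon^2\le16\rho\,\omega_m$. Since $\rho$ is arbitrary, the lemma follows. ∎

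### Proof of Theorem 2

By Lemma 2, there is an $m_0$ such that for $m\ge m_0$ we have $\Pr(\epsilon>\sqrt{\omega_m})\le\delta/3$ and $3\eta/\sqrt m\le\sqrt{\omega_m}$. With probability at least $1-\delta$, inequality (2) then holds with $a^2\le4\kappa^2L^2\omega_m$. This is (3) without the two nonnegative terms $2\nu'S$ and $\|\hat f_q\|_2/m$. ∎

The same proof gives the bound for ordinary reweighting (RPS, Theorem 3). There the ball is centered at $0$ and contains $f_p^*$ by definition. Omit the feasibility step and take $\xi=\log(4/\delta)$.

## C. Scope of the Bounds

Nothing in this section is used in the proof of Theorem 2.

**Entropy controls $N$.** This is the classical volume argument. For separable $\mathcal G$ we have $N(t)=\sum_j\mu_j/(\mu_j+t)$, where $\mu_1\ge\mu_2\ge\cdots$ are the eigenvalues of the covariance operator under $q$. If $\mu_j>0$, the unit ball of $\mathcal G$ contains a $j$-dimensional $L_2(q)$ ball of radius $\sqrt{\mu_j}$. Covering it at half that radius takes at least $2^j$ balls. Entropy $O(r^{-\tau})$ therefore forces $\mu_j=O(j^{-2/\tau})$. For $\tau<2$ this gives $N(t)\le\sum_j\min(1,\mu_j/t)=O(t^{-\tau/2})$.

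**Every sample size.** Work on the event in the proof of Theorem 1, and suppose that the weights (1) satisfy $\epsilon\le\omega_m$.

If $\omega_m<1$, then $3\eta/\sqrt m\le4\eta\zeta\le\omega_m^2$. So $a^2\le4\kappa^2L^2\omega_m$, and (3) follows.

Suppose instead that $\omega_m\ge1$ and $\lambda'>0$. Optimality in (1) under scaling gives $Q_m\hat\beta=1-\gamma_m\|\hat\beta\|_{\mathcal G}^2\le1$. Applying (C) to $\hat f_{\rm DR}$ with $f=f_0=\hat f_q$ then gives $\lambda'\nu'^2\le\kappa L\nu'$. The excess risk is at most $\kappa Ld\le2\kappa L\nu'\le2\kappa^2L^2/\lambda'$, and (3) follows again.

**Other penalties.** RPS allow a general complexity measure $I(g)$ in place of the norm in (1), relying on Nguyen et al. The same citation extends Theorem 2 to that setting. Its hypotheses are that $I(\beta)<\infty$, that $\beta$ is bounded away from zero, and that for $M\ge1$ the class $\{I\le M\}$ has sup-norm $O(M)$ and $L_2(q)$ bracketing entropy $O((M/r)^\tau)$, with $\tau<2$.

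Theorem 3(a) of their long version gives $Q(\hat\beta^{1/2}-\beta^{1/2})^2=O_P(\gamma_m)$, and its proof gives $I(\hat\beta)=O_P(1)$. Each class $\{|g-\beta|:I(g)\le M\}$ has a finite bracketing integral, and so is Donsker (van der Vaart, 1998, Theorem 19.5). With Cauchy–Schwarz,
$$\epsilon=Q|\hat\beta-\beta|+O_P(m^{-1/2})=O_P(\sqrt{\gamma_m}),$$
which implies the conclusion of Lemma 2.

### Proof of Proposition 1

Let $p=q$ put mass $1/2$ uniformly on $[0,1]$ and mass $1/2$ at the point $2$, so that $\beta=1$. Let $\mathcal H=\mathbb R^2$ consist of the functions with value $f_1$ on $[0,1]$ and value $f_2$ at $2$. Take $\mathcal F$ to be the unit disc, $\ell=(1-f(x))/2$, $L=\kappa=\eta=\nu_q=1$, and fix $\lambda_q>\lambda_p=1$. Then
$$f_p^*=\tfrac14(1,1),\qquad f_q^*=f_p^*/\lambda_q,\qquad\hat f_q=f_q^*+O_P(m^{-1/2}),\qquad\nu'=\nu_{\rm DR}+O(m^{-1/4}).$$

Put $v=(Q_m(\hat\beta\mathbf 1_{[0,1]}),\,Q_m(\hat\beta\mathbf 1_{\{2\}}))$, and let $\vartheta$ be the angle between $v$ and $(1,1)$. For large $m$ and $v\ne0$, we have $\hat f_{\rm DR}=\hat f_q+\nu'v/\|v\|$ and $\lambda'=\|v\|/(2\nu')$. Hence
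$$R_p[\hat f_{\rm DR}]-R_p[f_p^*]=\tfrac{\sqrt2}4\,\nu_{\rm DR}(1-\cos\vartheta)+O_P(m^{-1/4}). \tag{8}$$
In both cases below $\|v\|$ has a positive limit, so (3) would bound this by $O_P(\omega_m)$.

(i) At sample size $m$, let $\mathcal G$ be $\mathbb R^2$ with $\|g\|_{\mathcal G}^2=m^2g_1^2+g_2^2$. Each such space satisfies Assumption 3, with $N\le2$. Since $\gamma_m\|\hat\beta\|_{\mathcal G}^2\le1$, we have $\hat\beta_1\to0$. The stationarity equation for the second coordinate gives $\hat\beta_2\to1$ in probability. So $\vartheta\to\pi/4$, and (8) has a positive limit while $\omega_m\to0$.

(ii) Let $\mathcal G$ consist of the sums $f+h$ with $f\in\mathcal H$ and $h\in\ell_2([0,1])$, with squared norm $\|f\|^2+\sum_xh(x)^2$. This is a nonseparable RKHS with bounded kernel. Put $\theta=1/(m\gamma_m)$, and let $n,n'$ be the fractions of training and test points in $[0,1]$. These points are almost surely distinct.

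On $[0,1]$, the stationarity equations of (1) are solved by
$$h(x_i)=-\theta,\qquad h(x_i')=\theta/z,\qquad f_1=z-\theta/z,$$
with $h=0$ elsewhere, where $z>0$ satisfies $\gamma_mz^2+nz=n'+1/m$. Thus $z=1+O_P(m^{-1/2})$, and likewise $f_2=1+O_P(m^{-1/2})$. With probability tending to one, this solution is nonnegative and so equals $\hat\beta$.

It follows that $v=(\frac12-\theta,\frac12)+O_P(m^{-1/2})$, so $\vartheta/\theta\to1$ in probability. For $\tau<2/7$, the quantity $\theta^2\asymp m^{-2\tau/(2+\tau)}$ is of larger order than $\omega_m\asymp m^{-1/4}$. By (8), inequality (3) fails with probability tending to one. ∎
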